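# Sharp Large-Horizon Rates for Iterative Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) computes a Schrödinger bridge by alternating stochastic interpolation and Markovian projection. For strongly log-concave marginals and a large time horizon $T$, Gentiloni Silveri, Conforti and Durmus proved that each iteration multiplies the Kullback–Leibler error by $O(1/T)$. We determine how far this estimate can be improved for the Brownian reference. The best dimension-free factor is of order $T^{-2}$, over any number of iterations. In every fixed dimension, however, the factor eventually drops to order $T^{-4}\log^2T$, and we find its leading constant. The two regimes are separated by a sequence of thresholds: up to logarithmic factors, the $n$-th iteration can be slow exactly when the dimension exceeds $T^{2n}$. The slow examples are couplings of two isotropic Gaussians built from a hierarchy of error-correcting codes.

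## 1 Introduction

The Schrödinger Bridge (SB) problem asks for the process closest in relative entropy to a reference diffusion, among those with prescribed initial and final laws. It is the dynamical form of entropic optimal transport, and it is used in generative modeling to carry one distribution to another in finite time. Iterative Markovian Fitting [Pel23, SDCD23] solves it by repeating two operations. It joins the endpoints of the current coupling by reference bridges, and then replaces the resulting process by a Markov diffusion with the same time marginals.

Gentiloni Silveri, Conforti and Durmus [GCD25] proved that this scheme converges exponentially for strongly or weakly log-concave marginals, once the horizon $T$ is large. Their contraction factor is of order $1/T$ and does not involve the dimension. This raises two questions. What is the correct power of $T$? And is the correct rate still dimension-free?

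We answer both for the Brownian reference and strongly log-concave marginals. Fix the convexity constants, a number $n$ of iterations, and $k\le n$. If the dimension lies between $T^{2k}$ and $T^{2k+2}$, away from the endpoints by logarithmic factors, then the worst-case ratio of final to initial error is of order

$$
\Big(\frac1{T^2}\Big)^{k}\Big(\frac{\log^2T}{T^4}\Big)^{n-k}.
$$

So each factor $T^2$ in the dimension allows one more slow iteration. The lower bound comes from couplings in which some coordinates store an encoded copy of the others. The upper bound comes from a notion of effective dimension, which each iteration divides by about $T^2$.

**Outline of the Paper.** Section 2 recalls the SB problem and IMF. Section 3 states the results and compares them with earlier work. All proofs are in the appendices.

**Notation.** We write $\Pi(\mu,\nu)$ for the set of couplings, $\mathrm{KL}$ for relative entropy, and $\mathscr I(p|\hat p)=\int|\nabla\log(\mathrm dp/\mathrm d\hat p)|^2\mathrm dp$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma^d$. For a random vector $V$ and $j=1,2$, let $\|V\|_{\psi_j}=\inf\{t>0:\mathbb E\exp((|V|/t)^j)\le2\}$. The letters $c,C$ denote positive universal constants that may change from line to line. Any further dependence is shown by a subscript.

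## 2 Schrödinger Bridge Problem and Iterative Markovian Fitting

**Schrödinger Bridge problem.** Let $\mathrm R_{0,T}(\mathrm dx,\mathrm dy)=(4\pi T)^{-d/2}e^{-|x-y|^2/(4T)}\mathrm dx\,\mathrm dy$. This is the endpoint law of the reference of [GCD25] with potential $U\equiv0$. The Schrödinger bridge $\pi^\star$ is the minimizer of $\mathrm{KL}(\cdot|\mathrm R_{0,T})$ over $\Pi(\mu,\nu)$. For the marginals considered below it exists and is unique, and its density with respect to $\mathrm R_{0,T}$ is a function of $x$ times a function of $y$ [Léo14].

**Iterative Markovian Fitting.** Start from $\pi^{(0)}\in\Pi(\mu,\nu)$. Given $\pi^{(n)}$, perform the following steps.

1. *Stochastic interpolant.* Draw $(I_0,I_T)\sim\pi^{(n)}$ and join these points by a bridge $(I_t)_{t\in[0,T]}$ of $\sqrt2$ times a Brownian motion.
2. *Markovian projection.* Let $M$ be the solution of
$$
\mathrm dM_t=f_t(M_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad f_t(z)=\frac{\mathbb E[I_T\mid I_t=z]-z}{T-t},\tag{1}
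$$
that has the same time marginals as $I$. Let $\pi^{(n+1)}$ be the law of $(M_0,M_T)$.

Appendix A explains why Step 2 is well defined. When $\pi^{(n)}=\pi^\star$, the processes $I$ and $M$ have the same law, so $\pi^\star$ is a fixed point. We write

$$H_n=\mathrm{KL}(\pi^{(n)}|\pi^\star).$$

## 3 Main Results

We use the assumption on the marginals made in [GCD25, Theorem 1].

**H1.** The measures $\mu,\nu$ have positive $C^2$ densities $p_\mu,p_\nu$ on $\mathbb R^d$, with $\nabla^2(-\log p_\mu)\succeq\alpha_\mu\mathrm{Id}$ and $\nabla^2(-\log p_\nu)\succeq\alpha_\nu\mathrm{Id}$ for some $\alpha_\mu,\alpha_\nu>0$.

A change of variables (Appendix A) shows that $T,\alpha_\mu,\alpha_\nu$ matter only through

$$\theta=2T\sqrt{\alpha_\mu\alpha_\nu}.$$

We assume $\theta\ge2$ throughout. The best constant in an estimate of the type proved in [GCD25] is

$$\mathsf c_n(\theta,d)=\sup H_n/H_0,$$

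where the supremum runs over all marginals on $\mathbb R^d$ satisfying **H1** and all initial couplings with $0<H_0<\infty$.

### 3.1 Dimension-Free Setting

**Theorem 1.** *Assume **H1**. For every initial coupling and every $n\ge1$,*

$$H_n\le\Big(\frac4{\theta^2}\Big)^nH_0=\Big(\frac1{T^2\alpha_\mu\alpha_\nu}\Big)^nH_0 .$$

**Remark 1.** For the Brownian reference, the factor in [GCD25, Theorem 1] is at best $(T\alpha_\mu+T\alpha_\nu-3/2)^{-1}$, and it requires $T\alpha_\mu,T\alpha_\nu>1$. Since $ab\ge a+b-1$ for $a,b\ge1$, Theorem 1 improves it throughout this range.

The exponent $2$ cannot be increased, even after many iterations.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $n\ge1$ and $d\ge(C\theta^2)^n\log\theta$. Then $\mu=\mathrm N(0,\alpha_\mu^{-1}\mathrm{Id})$ and $\nu=\mathrm N(0,\alpha_\nu^{-1}\mathrm{Id})$ have a coupling $\pi^{(0)}$ with positive density such that $0<H_0<\infty$ and*

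$$H_n\ge\Big(\frac1{C\theta^2}\Big)^nH_0 .$$

**Remark 2.** The idea is as follows. The sign of the correlation between the two endpoints of a coordinate changes the variance of the interpolant by a relative amount of order $1/\theta$. Hence about $\theta^2$ coordinates can display one bit that is readable from the position of the process at a single time. The Markovian projection has the same time marginals and continuous paths, so it preserves such bits with high probability. We use them to record the endpoints of other coordinates, and we nest this construction $n$ times.

### 3.2 Dimension-Dependent Setting

The large dimension in Theorem 2 is necessary. Below it, IMF is much faster.

**Theorem 3.** *There are a universal constant $C$ and, for each $\varepsilon\in(0,1)$, a number $\theta_\varepsilon$ such that the following holds for all $\theta\ge\theta_\varepsilon$ and all $n,d\ge1$.*

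*(i) Assume **H1** and $d\le(\theta^2/C)^n/\log^9\theta$. For every initial coupling,*

$$H_n\le(4+\varepsilon)\frac{\log^2\theta}{\theta^4}\,H_{n-1}.$$

*(ii) Conversely, $\mathsf c_n(\theta,d)\ge\big((4-\varepsilon)\,\theta^{-4}\log^2\theta\big)^n$.*

**Remark 3.** The limits of many iterations and high dimension do not commute. The sequence $\mathsf c_n$ is submultiplicative, and as $\theta\to\infty$ the theorems give

$$
\sup_d\lim_{n\to\infty}\mathsf c_n(\theta,d)^{1/n}\sim\frac{4\log^2\theta}{\theta^4},
\qquad
\frac{c}{\theta^2}\le\lim_{n\to\infty}\sup_d\mathsf c_n(\theta,d)^{1/n}\le\frac4{\theta^2}.
$$

The last theorem covers the intermediate dimensions.

**Theorem 4.** *Fix integers $n\ge1$ and $0\le k\le n$. If $\theta$ is large enough in terms of $n$ and*

$$\theta^{2k}\log^2\theta\le d\le\theta^{2k+2}/\log^{10}\theta,$$

*then*

$$
C_n^{-1}\,\theta^{-2k}\Big(\frac{\log^2\theta}{\theta^4}\Big)^{n-k}\le\mathsf c_n(\theta,d)\le C_n\,\theta^{-2k}\Big(\frac{\log^2\theta}{\theta^4}\Big)^{n-k}.
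$$

*The lower restriction on $d$ can be dropped if $k=0$, and the upper one if $k=n$.*

**Remark 4.** All our lower bounds use isotropic Gaussian marginals. They therefore also limit any improvement of the weakly log-concave result [GCD25, Theorem 2], and they persist under additional smoothness assumptions on the marginals.

### 3.3 Related Literature and Our Contribution

IMF and its qualitative convergence are due to [Pel23, SDCD23]. Sokolov and Korotin [SK25] proved exponential convergence in discrete time on finite spaces. The one-dimensional Gaussian iteration is computed in [Pel23], and Kholkin et al. [Kh+24] prove exponential convergence for Gaussian initial couplings in several settings. Theorem 3(ii) amounts to linearizing that iteration. Gaussian initial couplings play no role in Theorem 2, which needs a mixture with exponentially many components.

The closest work is [GCD25]. From it we take the use of Girsanov's formula in both time directions, and the control of drift differences by a transport inequality for the conditional laws of the endpoints. That proof bounds $H_1$ by the relative entropy of the whole projected path. We follow only the joint law of the initial and current positions, which lets us use the entropy dissipated along the way.

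Several other tools are borrowed. The contraction of entropy under Gaussian convolution is from [CCSW22, KO24]. Our time change is the one familiar from stochastic localization [Eld13]. Lemma 4 is an iteration in the style of De Giorgi, with a measure–capacity argument as in [BR03]. The codes are the classical random codes. It is known that a coupling is preserved when the drift is given access to the initial point [DB+23]. In our construction the coupling itself supplies such side information, and the algorithm is unchanged.

To our knowledge, the two upper bounds, the high-dimensional lower bound and the dimension thresholds are new.

## 4 Conclusion

For strongly log-concave marginals and the Brownian reference, the factor $1/T$ can be improved to $T^{-2}$ uniformly in the dimension, and no further. After about $\log d/(2\log T)$ iterations it improves to $T^{-4}\log^2T$, which is again optimal. We have not determined the leading constant in the dimension-free regime, or the behavior in the logarithmic windows around $d=T^{2k}$. The results concern exact projections and worst-case initial couplings. Other Langevin references and learned drifts are not treated.

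## References

- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BR03] F. Barthe, C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 2003.
- [BS13] G. Brunick, S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 2013.
- [CCGL23] P. Cattiaux, G. Conforti, I. Gentil, C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
- [CCSW22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- [DB+23] V. De Bortoli, G.-H. Liu, T. Chen, E. Theodorou, W. Nie. Augmented bridge matching. Preprint, 2023.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
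- [Föl86] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.
- [GCD25] M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871.
- [Kh+24] S. Kholkin et al. Diffusion & adversarial Schrödinger bridges via Iterative Proportional Markovian Fitting. arXiv:2410.02601.
- [KO24] B. Klartag, O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427.
- [Léo12] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- [Léo14] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- [Pel23] S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- [SDCD23] Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.
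- [SK25] K. Sokolov, A. Korotin. Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Technical Conditions and Additional Notation

**The Markovian projection.** The interpolant is an Itô process with integrable drift $(I_T-I_t)/(T-t)$. The mimicking theorem [BS13] therefore gives a continuous weak solution of (1) on $[0,T]$ with the same time marginals. The function $f$ is smooth on $(0,T)\times\mathbb R^d$, so pathwise uniqueness holds from every positive time. Since the marginal at that time is prescribed, this solution is unique in law and Markov.

The projection commutes with time reversal [GCD25, Proposition 1]. Consequently IMF commutes with exchanging the two endpoints.

**Normalization.** Translating $\mu$ and $\nu$ adds the same affine function of time to $I$ and $M$, so we may take both measures centered. For a path $\omega$ put

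$$
X=\sqrt{\alpha_\mu}\,\omega_0,\quad Y=\sqrt{\alpha_\nu}\,\omega_T,\quad u=\frac{t}{2\alpha_\nu T(T-t)},\quad Z_u=\frac{\omega_t}{2\sqrt{\alpha_\nu}(T-t)},
$$

and set

$$\kappa=1/\theta\le1/2,\qquad \ell=\log\theta,\qquad v=\kappa^2/u.$$

From now on $\mu,\nu$ and their couplings refer to $(X,Y)$. In particular $\mu,\nu$ are $1$-strongly log-concave. We have $Z_0=\kappa X$ and $Z_u/u\to Y$ as $u\to\infty$.

Let $\pi=\pi^{(0)}$. Under the law $\mathbb Q$ of its interpolant,

$$Z_u=\kappa X+uY+\sqrt u\,G,\tag{2}$$

where, for each fixed $u$, $G\sim\gamma^d$ is independent of $(X,Y)$. Under the law $\mathbb P$ of the Markovian projection,

$$\mathrm dZ_u=m_u(Z_u)\,\mathrm du+\mathrm dW_u,\qquad m_u(z)=\mathbb E_{\mathbb Q}[Y\mid Z_u=z].\tag{3}$$

Exchanging $X$ and $Y$ exchanges $u$ with $v$, and $Z_u$ with $(\kappa/u)Z_u$. Objects associated with $\pi^\star$ carry a star, and $\mathbb Q^\star=\mathbb P^\star$.

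Let $\rho_u$ be the law of $Z_u$, which is the same under $\mathbb P$ and $\mathbb Q$. Let $r_u=\mathrm d\rho_u/\mathrm d\rho_u^\star$, a smooth positive function. Writing "$|z$" for conditioning on $Z_u=z$, define

$$
a_u=\mathbb E_{\mathbb Q}[X|z]-\mathbb E^\star[X|z],\qquad
\hat a_u=\mathbb E_{\mathbb P}[X|z]-\mathbb E^\star[X|z],\qquad
b_u=m_u-m_u^\star .
$$

Norms of these fields are taken in $L^2(\rho_u)$. Let $R_u(x,z)$ be the density of the $\mathbb P$-law of $(X,Z_u)$ with respect to its $\mathbb P^\star$-law, and let $q_u=R_u/r_u$. Put

$$J_u=\mathbb E_{\mathbb P}\log R_u,\qquad K_u=\mathrm{KL}(\rho_u|\rho_u^\star),\qquad D_u=J_u-K_u .$$

Thus $D_u$ is the $\rho_u$-average of the relative entropy between the conditional laws of $X$ given $Z_u$ under $\mathbb P$ and $\mathbb P^\star$. Gradients act on $z$. We write $H=H_0$, and in the upper bounds we may assume $0<H<\infty$.

## B Proof of the Main Results

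### B.1 Preliminaries on Functional Inequalities

Say that $\hat p$ satisfies $\mathrm{LSI}(L)$ if $\mathrm{KL}(p|\hat p)\le\frac L2\mathscr I(p|\hat p)$ for all $p$. We use the following standard facts.

**(F1)** [BGL14] A $\beta$-strongly log-concave measure $\hat p$ satisfies $\mathrm{LSI}(1/\beta)$ and has covariance at most $\mathrm{Id}/\beta$. By Talagrand's inequality, the squared distance between the means of $p$ and $\hat p$ is at most $2\mathrm{KL}(p|\hat p)/\beta$. A centered $1$-strongly log-concave vector in $\mathbb R^d$ has $\psi_2$-norm at most $C\sqrt d$.

**(F2)** [BGL14] Log-Sobolev constants add under convolution, and under a Lipschitz map they are multiplied by the squared Lipschitz constant. $\mathrm{LSI}(L)$ implies the Poincaré inequality with constant $L$.

**(F3)** [KO24, Theorem 1.6] If $\hat p$ satisfies $\mathrm{LSI}(1)$, then convolving both $p$ and $\hat p$ with $\mathrm N(0,s\,\mathrm{Id})$ multiplies $\mathrm{KL}(p|\hat p)$ by at most $1/(1+s)$.

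**(F4)** Let $\Lambda(p)=p\log(e^2/p)$, which is increasing on $[0,2]$. By Jensen's inequality, $\mathbb E[|V|\mathbf 1_{\mathsf E}]\le\|V\|_{\psi_1}\Lambda(p)$ whenever the event $\mathsf E$ has probability at most $p\le2$.

**(F5)** (Bernstein's inequality [Ver18].) An average of $m$ independent centered variables with $\psi_1$-norm at most $C$ exceeds $t\in(0,1]$ in absolute value with probability at most $2e^{-cmt^2}$.

We also use $\int(\sqrt p-\sqrt{\hat p})^2\le\mathrm{KL}(p|\hat p)$.

The density of $\pi^\star$ has the form $\exp(\kappa\langle x,y\rangle-\varphi(x)-\psi(y))$. The marginal constraint gives

$$\varphi(x)=-\log p_\mu(x)+\log\int e^{\kappa\langle x,y\rangle-\psi(y)}\mathrm dy .$$

The last term is convex, so $\varphi$ is $1$-strongly convex. The same holds for $\psi$. This has three consequences under $\mathbb P^\star$.

**(P1)** Each of $X,Y$ is $1$-strongly log-concave given the other. By (2), the law of $Z_u$ given $X$ satisfies $\mathrm{LSI}(u(1+u))$.

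**(P2)** Given $Z_u=z$, the cross terms cancel, and $(X,Y)$ has density proportional to

$$\exp\big(\tfrac\kappa u\langle z,x\rangle-\tfrac v2|x|^2-\varphi(x)\big)\exp\big(\langle z,y\rangle-\tfrac u2|y|^2-\psi(y)\big).$$

The two factors are $(1+v)$- and $(1+u)$-strongly log-concave. In particular $\nabla m_u^\star=\mathrm{Cov}^\star(Y|z)$, so $m^\star_u$ is $(1+u)^{-1}$-Lipschitz.

**(P3)** The measure $\pi^\star$ is $\frac12$-strongly log-concave, so $\rho^\star_u$ satisfies $\mathrm{LSI}(u+2\kappa^2+2u^2)$.

### B.2 Contractivity Properties of the Markovian Projection

**Lemma 1.** *For $u>0$ we have $\nabla\log r_u=b_u+(\kappa/u)a_u$, $K_u\le vH$, and*

$$
\|a_u\|^2\le\frac{2uH}{(1+u)(1+v)},\qquad
\|b_u\|^2\le\frac{2vH}{(1+u)(1+v)},\qquad
\|\hat a_u\|^2\le\frac{2D_u}{1+v}.
$$

*Proof.* By (2), $\nabla\log\rho_u(z)=(\mathbb E_{\mathbb Q}[\kappa X+uY|z]-z)/u$. Subtracting the same formula for $\pi^\star$ gives the identity.

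Given $Y$, observing $Z_u$ under $\mathbb Q$ is equivalent to observing $X+v^{-1/2}G$. By (P1) and (F3), the relative entropy between the laws of $(Y,Z_u)$ under $\mathbb Q$ and $\mathbb P^\star$ is at most $vH/(1+v)$. By the chain rule, this bounds both $K_u$ and the averaged relative entropy between the conditional laws of $Y$ given $Z_u$. Now (P2) and (F1) give the bound on $b_u$. The bound on $a_u$ is symmetric, and the bound on $\hat a_u$ follows directly from (P2) and (F1). ∎

**Lemma 2.** *The functions $J,D$ are locally absolutely continuous on $(0,\infty)$, and for almost every $u$,*

$$J_u'=\mathbb E_{\mathbb P}\big[\langle b_u,\nabla\log R_u\rangle-\tfrac12|\nabla\log R_u|^2\big],\tag{4}$$

$$D_u'=\tfrac vu\,\mathbb E_{\mathbb P}\langle a_u,\hat a_u\rangle-\tfrac12\mathbb E_{\mathbb P}|\nabla\log q_u|^2.\tag{5}$$

*Moreover $J_{0+}=0$ and $H_1\le\liminf_{u\to\infty}D_u$.*

*Proof.* Girsanov's formula [Léo12] gives $J_u\le\frac12\int_0^u\|b_s\|^2\mathrm ds\le uH$.

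We use Föllmer's time-reversal theorem [Föl86, CCGL23]. It concerns a Markov diffusion with identity diffusion matrix and a drift $m_u$ of finite expected energy. Its marginal densities $p_u$ have Fisher information locally integrable in $u>0$, and its reversal has drift $-m_u+\nabla\log p_u$. Since $\mathbb E|m_u(Z_u)|^2\le\mathbb E|Y|^2$, the theorem applies on bounded intervals to $\mathbb P$ and $\mathbb P^\star$. It also applies after conditioning on $X=x$, for almost every $x$.

The forward and backward drifts under $\mathbb P^\star$ are smooth at positive times, so their martingale problems have unique solutions. We may therefore compute the conditional relative entropy of the path on $[s,t]\subset(0,\infty)$ by Girsanov's formula in either direction. This gives

$$
J_s+\frac12\int_s^t\|b_u\|^2\mathrm du=J_t+\frac12\int_s^t\mathbb E_{\mathbb P}|b_u-\nabla\log R_u|^2\mathrm du ,
$$

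which is (4). Without conditioning we get the same formula for $K$, with $r_u$ in place of $R_u$. Subtracting and using Lemma 1,

$$D'_u=-\tfrac\kappa u\mathbb E_{\mathbb P}\langle a_u,\nabla\log q_u\rangle-\tfrac12\mathbb E_{\mathbb P}|\nabla\log q_u|^2 .$$

Here $q_u=p(x|z)/p^\star(x|z)$ is the ratio of the conditional densities of $X$. Finite Fisher information allows us to differentiate $\int p(x|z)\,\mathrm dx=1$ weakly, so $\nabla\log p(X|z)$ has conditional mean zero. By (P2), $\nabla\log p^\star(x|z)=\frac\kappa u(x-\mathbb E^\star[X|z])$. Thus $\mathbb E_{\mathbb P}[\nabla\log q_u|z]=-\frac\kappa u\hat a_u$, and (5) follows.

Finally, $(X,Z_u/u)\to(X,Y)$ under both laws, so $H_1\le\liminf J_u$ by lower semicontinuity. Also $K_u\le vH\to0$. ∎

**Proposition 1.** *For all $u>0$ we have $K_u+D_u=J_u\le4\kappa^2H$. In particular $H_1\le4\kappa^2H$.*

*Proof.* Apply Young's inequality to (4), then (P1) and Lemma 1:

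$$
J'_u\le\|b_u\|^2-\tfrac14\mathbb E_{\mathbb P}|\nabla\log R_u|^2\le\frac{2vH}{1+u}-\frac{J_u}{2u(1+u)}=\frac{4\kappa^2H-J_u}{2u(1+u)} .
$$

Since $J_{0+}=0$, the function $J$ never exceeds $4\kappa^2H$. ∎

### B.3 Improved Contractivity in Low Effective Dimension

To do better we use (5). Its last term involves only the conditional law of $X$, and we need a log-Sobolev inequality for that term. We obtain one when $r_u$ is close to $1$ outside a negligible set.

**Definition 1.** A coupling $\pi$ has *effective dimension at most $\mathsf e$* if there are triples $(X,X^\star,Y)$ and $(X,Y,Y^\star)$ such that $(X,Y)\sim\pi$, both $(X^\star,Y)$ and $(X,Y^\star)$ have law $\pi^\star$, and

$$\|X-X^\star\|_{\psi_2}^2\le\mathsf e,\qquad\|Y-Y^\star\|_{\psi_2}^2\le\mathsf e .$$

By (F1), every coupling has effective dimension at most $Cd$.

**Lemma 3.** *Suppose $\pi$ has effective dimension at most $\mathsf e$.*

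*(i) For every $u>0$ and every Borel set $\mathsf E$,*

$$u\int_{\mathsf E}|\nabla\log r_u|^2\mathrm d\rho_u\le C(\kappa\sqrt{\mathsf e}+\kappa^2\mathsf e)\,\Lambda\big((\rho_u+\rho^\star_u)(\mathsf E)\big).$$

*(ii) The coupling $\pi^{(1)}$ has effective dimension at most $C(1+\kappa^2\mathsf e)$.*

*Proof.* Let $V=X-X^\star$. Define two laws $\mathbb A,\mathbb A^\star$ for $(X,X^\star,Y,Z)$ by taking, respectively,

$$Z=\kappa X+uY+\sqrt uG\qquad\text{and}\qquad Z=\kappa X^\star+uY+\sqrt uG .$$

The log-likelihood ratio $L=\log(\mathrm d\mathbb A/\mathrm d\mathbb A^\star)$ equals $\sqrt v\langle V,G\rangle\pm\frac v2|V|^2$, with the plus sign under $\mathbb A$ and the minus sign under $\mathbb A^\star$. The variable $\langle V,G\rangle$ is distributed as $|V|$ times an independent standard normal variable. So under both laws

$$\|L\|_{\psi_1}\le C(\sqrt{v\mathsf e}+v\mathsf e).\tag{6}$$

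By (P2), (F1) and data processing,

$$\tfrac{1+u}2|b_u(z)|^2\le\mathrm{KL}\big(\mathbb A(\cdot|z)\,\big|\,\mathbb A^\star(\cdot|z)\big)=\mathbb E_{\mathbb A}[L|z]-\log r_u(z).\tag{7}$$

(i) We have $-\log r_u\le r_u^{-1}-1=\mathbb E_{\mathbb A}[e^{-L}-1|z]\le\mathbb E_{\mathbb A}[e^{-L}|L|\,|z]$. Integrating (7) over $\mathsf E$ gives

$$\tfrac{1+u}2\int_{\mathsf E}|b_u|^2\mathrm d\rho_u\le\mathbb E_{\mathbb A}[|L|\mathbf 1_{Z\in\mathsf E}]+\mathbb E_{\mathbb A^\star}[|L|\mathbf 1_{Z\in\mathsf E}].$$

Now (6), (F4) and $u/(1+u)\le\min(\sqrt u,u)$ give the claimed bound for $u\int_{\mathsf E}|b_u|^2\mathrm d\rho_u$. By symmetry it holds for $v\int_{\mathsf E}|a_u|^2\mathrm d\rho_u$. It remains to note that, by Lemma 1,

$$u|\nabla\log r_u|^2\le2u|b_u|^2+2v|a_u|^2.\tag{8}$$

(ii) Since $\int r_u^{-1}\mathrm d\rho_u=1$, the variable $(-\log r_u)_+$ has $\psi_1$-norm at most $1$ under $\rho_u$. Thus (6) and (7) give

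$$\|b_u(Z_u)\|_{\psi_2}^2\le C\,\frac{1+v\mathsf e}{1+u}.$$

Let $Z$ solve (3). Let $Z^\star$ solve the equation with drift $m^\star$, from the same initial point and with the same Brownian motion. Put $Y^\star=\lim Z_u^\star/u$. Then $(X,Y)\sim\pi^{(1)}$ and $(X,Y^\star)\sim\pi^\star$. By (P2) and Grönwall's lemma,

$$|Z_u-Z_u^\star|\le(1+u)\int_0^u\frac{|b_s(Z_s)|}{1+s}\,\mathrm ds .$$

Divide by $u$, let $u\to\infty$, and use the triangle inequality:

$$\|Y-Y^\star\|_{\psi_2}\le C\int_0^\infty\frac{1+\kappa\sqrt{\mathsf e/u}}{(1+u)^{3/2}}\,\mathrm du\le C(1+\kappa\sqrt{\mathsf e}).$$

The other triple is obtained by exchanging the endpoints. ∎

For the next two lemmas fix $\bar u\ge1$ and put $\delta=\ell^{-9/8}$. Assume that $\pi$ has effective dimension at most $\theta^2\ell^{-9}=\theta^2\delta^8$, that $u\in[\kappa^2,\bar u]$, and that $\theta$ is large in terms of $\bar u$ only. We drop the subscript $u$. By (P3), $\rho^\star$ satisfies $\mathrm{LSI}(5\bar uu)$. Define

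$$\mathsf S_s=\{|\log r|>s\},\qquad P(s)=(\rho+\rho^\star)(\mathsf S_s),\qquad F(s)=u\int_{\mathsf S_s}|\nabla\log r|^2\mathrm d\rho .$$

**Lemma 4.** $P(\delta)+F(\delta)\le\kappa^5H$.

*Proof.* Lemma 3(i) gives the first of the following bounds, and (8) with Lemma 1 gives the second:

$$F(s)\le C\delta^4\Lambda(P(s)),\qquad F(s)\le8\kappa^2H.\tag{9}$$

Lemma 3(i) with $\mathsf E=\mathbb R^d$ and the log-Sobolev inequality give $\int(\sqrt r-1)^2\mathrm d\rho^\star\le K\le C\bar u\delta^4$. Hence $\rho^\star(\mathsf S_{\delta/2})\le C\bar u\delta^2\le\frac12$.

Let $\delta/2\le s<s+h\le\delta$, and let $f$ be the distance from $\sqrt r$ to the interval $[e^{-s/2},e^{s/2}]$. This function vanishes outside $\mathsf S_s$ and satisfies $f^2\ge ch^2(1+r)$ on $\mathsf S_{s+h}$. The log-Sobolev inequality gives

$$\mathrm{Ent}_{\rho^\star}(f^2)\le10\bar uu\int|\nabla f|^2\mathrm d\rho^\star\le3\bar uF(s).$$

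On the other hand, $\mathrm{Ent}_{\rho^\star}(f^2)\ge\int f^2g\,\mathrm d\rho^\star$ whenever $\int e^g\mathrm d\rho^\star\le1$. If $P(s+h)>0$, take

$$e^g=\mathbf 1_{\mathsf S_s}+\frac{\mathbf 1_{\mathsf S_{s+h}}}{2P(s+h)}.$$

Since $p\log(1+\frac1{2p})\ge c\Lambda(p)$ on $(0,2]$, we obtain

$$h^2\Lambda(P(s+h))\le C\bar uF(s).\tag{10}$$

This also holds if $P(s+h)=0$.

By (9) and (10), $F(s+h)\le F(s)/e$ for $h=C'\sqrt{\bar u}\,\delta^2$, where $C'$ is a large universal constant. Let $j=\lfloor\delta/(2h)\rfloor\ge c_{\bar u}\ell^{9/8}$. Iterating from $s=\delta-jh$ gives $F(\delta-h)\le8e^{1-j}\kappa^2H$. One more use of (10) gives

$$P(\delta)+F(\delta)\le C\delta^{-4}e^{-j}\kappa^2H.$$

Since $j/\ell\to\infty$, this is at most $\kappa^5H$ for large $\theta$. ∎

**Lemma 5.** *For almost every $u\in[\kappa^2,\bar u]$,*

$$D\le(1+C\delta)\frac{u(1+u)}2\,\mathbb E_{\mathbb P}|\nabla\log q|^2+C_{\bar u}\,v\kappa^2H .$$

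*Proof.* Let $g=\max(-\delta,\min(\log r,\delta))$ and $\omega=e^{-g}/\int e^{-g}\mathrm d\rho$, so that $|\log\omega|\le2\delta$. Reweight the $\mathbb P$-law of $(X,Z)$ by $\omega(Z)$. This does not change the law of $X$ given $Z$. The relative entropy of the new law with respect to the $\mathbb P^\star$-law is therefore at least $e^{-2\delta}D$.

The new law has $X$-marginal $(1+\phi)\mu$, where $\phi(x)=\mathbb E_{\mathbb P}[\omega(Z)-1\mid X=x]$. Its density $\omega R$ satisfies

$$\nabla\log(\omega R)=\nabla\log q+\mathbf 1_{\mathsf S_\delta}\nabla\log r\quad\text{a.e.}$$

Write $\|\phi\|$ for the norm in $L^2(\mu)$. Use the chain rule, the bound $\mathrm{KL}((1+\phi)\mu|\mu)\le\|\phi\|^2$, and (P1):

$$
e^{-2\delta}D\le\|\phi\|^2+e^{2\delta}\,\frac{1+u}2\Big[(1+\delta)\,u\,\mathbb E_{\mathbb P}|\nabla\log q|^2+(1+\delta^{-1})F(\delta)\Big].\tag{11}
$$

To estimate $\phi$, put $\phi_1=\mathbb E_{\mathbb P}[\phi(X)|z]$ and $\phi_2=\mathbb E^\star[\phi(X)|z]$. Both $|\omega-1|$ and $|\phi|$ are at most $3\delta\le1$, and $\rho\le2\rho^\star$ outside $\mathsf S_\delta$. Hence

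$$
\|\phi\|^2=\int(\omega-1)\phi_1\,\mathrm d\rho\le P(\delta)+3\delta\int_{\mathsf S_\delta^c}|\phi_1-\phi_2|\,\mathrm d\rho+\sqrt2\,\|\omega-1\|_{L^2(\rho)}\|\phi_2\|_{L^2(\rho^\star)} .
$$

We bound the three unknown quantities on the right.

- Let $D(z)$ be the conditional relative entropy whose $\rho$-average is $D$. Cauchy–Schwarz and the Hellinger bound give $|\phi_1-\phi_2|^2\le2D(z)\big(\mathbb E_{\mathbb P}[\phi^2|z]+\mathbb E^\star[\phi^2|z]\big)$. So the integral over $\mathsf S_\delta^c$ is at most $\sqrt{6D}\,\|\phi\|$.
- We have $|e^{-g}-1|\le C|r^{-1/2}-1|$. So $\|\omega-1\|^2_{L^2(\rho)}\le C\int(1-\sqrt r)^2\mathrm d\rho^\star\le CK\le C\kappa^2H$, by Proposition 1.
- By (P2), $\nabla\phi_2=\frac\kappa u\mathrm{Cov}^\star(\phi(X),X|z)$, so $|\nabla\phi_2|^2\le\frac vu\mathbb E^\star[\phi^2|z]$. Since $\phi_2$ has $\rho^\star$-mean zero, the Poincaré inequality gives $\|\phi_2\|_{L^2(\rho^\star)}^2\le5\bar uv\|\phi\|^2$.

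It follows that

$$\|\phi\|^2\le2P(\delta)+C\delta^2D+C\bar uv\kappa^2H.$$

Insert this in (11) and absorb $C\delta^2D$ on the left. By Lemma 4, the terms containing $P(\delta)$ and $F(\delta)$ are at most $C_{\bar u}v\kappa^2H$, because $v\ge\kappa^2/\bar u$ and $\kappa\le\delta$. ∎

**Proposition 2.** *For every $\varepsilon>0$ there is $\theta_\varepsilon$ such that, if $\theta\ge\theta_\varepsilon$ and $\pi$ has effective dimension at most $\theta^2\ell^{-9}$, then $H_1\le(4+\varepsilon)\ell^2\kappa^4H$.*

*Proof.* Put $\Delta_u=\frac u{1+u}D_u$. By (5) and Lemmas 1 and 5, for almost every $u\in[\kappa^2,\bar u]$,

$$\Delta_u'\le\frac{2v}{(1+u)(1+v)}\sqrt{H\Delta_u}+\frac{C\delta}u\Delta_u+\frac{C_{\bar u}\kappa^4H}u .$$

Therefore $y_u=(\Delta_u+\ell\kappa^4H)^{1/2}$ satisfies

$$y_u'\le\frac{v\sqrt H}{(1+u)(1+v)}+\frac{C\delta}uy_u+\frac{C_{\bar u}\kappa^2\sqrt H}{u\sqrt\ell}.$$

Proposition 1 gives $y_{\kappa^2}\le\kappa^2\sqrt{(4+\ell)H}$. Moreover,

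$$\int_0^\infty\frac{v\,\mathrm du}{(1+u)(1+v)}=\frac{2\ell\kappa^2}{1-\kappa^2},\qquad\int_{\kappa^2}^{\bar u}\frac{\mathrm du}u\le3\ell,\qquad\delta\ell\to0 .$$

Grönwall's lemma gives $y_{\bar u}\le(2+o(1))\ell\kappa^2\sqrt H$ as $\theta\to\infty$, where the error term depends only on $\theta$ and $\bar u$.

For $u\ge\bar u$, (5) and Lemma 1 give $D_u'\le2\kappa^2u^{-2}\sqrt{HD_u}$. So $\sqrt{D_u}\le\sqrt{D_{\bar u}}+\kappa^2\sqrt H$. By Lemma 2,

$$H_1\le(1+1/\bar u)(4+o(1))\,\ell^2\kappa^4H .$$

Choose first $\bar u$ and then $\theta$ large. ∎

### B.4 Slowly Converging Couplings

In this section $\mu=\nu=\gamma^d$. Let $\mathcal N_t$ be the bivariate standard normal law with correlation $t$. Then $\pi^\star=\mathcal N_\xi^{\otimes d}$, where $\xi\in(0,\kappa)$ solves $\xi/(1-\xi^2)=\kappa$. For a set $A$ of coordinates, write

$$\langle x,y\rangle_A=\frac1{|A|}\sum_{i\in A}x_iy_i,\qquad|x|_A^2=\langle x,x\rangle_A,\qquad\chi_A(\pi)=\mathbb E_\pi\langle X,Y\rangle_A-\xi .$$

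The function

$$\Psi(t)=\mathrm{KL}(\mathcal N_{\xi+t}|\mathcal N_\xi)=\tfrac12\log\frac{1-\xi^2}{1-(\xi+t)^2}-\kappa t$$

satisfies $\Psi(0)=\Psi'(0)=0$ and $\Psi''\ge1$. The log-density of $\mathcal N_{\xi+t}^{\otimes A}$ with respect to $\mathcal N_\xi^{\otimes A}$ is an affine function of $|x|_A^2$, $|y|_A^2$ and $\langle x,y\rangle_A$. Testing the variational formula for entropy against it, with $t=\chi_A(\pi)$, gives

$$\mathrm{KL}(\pi|\pi^\star)\ge|A|\,\Psi(\chi_A(\pi))\ge\tfrac12|A|\,\chi_A(\pi)^2.\tag{12}$$

**Lemma 6.** *There is $\lambda=\lambda(\theta)$, with $\lambda\sim2\ell\kappa^2$ as $\theta\to\infty$, such that for every coupling $\pi$ and every $A$,*

$$|\chi_A(\pi^{(1)})-\lambda\chi_A(\pi)|\le13\,\kappa^2H/|A| .$$

*Proof.* Put $u_0=\kappa\xi$ and $u_1=\kappa/\xi=1+u_0$. Under $\mathbb P^\star$ each coordinate of $Z_u$ has variance $(u+u_0)(u+u_1)$, and

$$\mathbb E^\star[X|z]=\frac{\xi z}{u+u_0},\qquad m_u^\star(z)=\frac z{u+u_1}.$$

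By (2),

$$\mathbb E\langle Z_u,b_u\rangle_A=\mathbb E_{\mathbb Q}\langle Z_u,Y\rangle_A-\frac{\mathbb E|Z_u|_A^2}{u+u_1}=\kappa\chi_A(\pi)\,\frac{u_1-u}{u+u_1}.$$

Equation (3) therefore gives

$$
\frac{\mathrm d}{\mathrm du}\,\frac{\mathbb E_{\mathbb P}\langle X,Z_u\rangle_A}{u+u_1}=\frac{\mathbb E_{\mathbb P}\langle X,b_u\rangle_A}{u+u_1}=\frac{u_0(u_1-u)\chi_A(\pi)}{(u+u_0)(u+u_1)^2}+\frac{\mathbb E\langle\hat a_u,b_u\rangle_A}{u+u_1}.
$$

Integrate over $(0,\infty)$. The left side gives $\chi_A(\pi^{(1)})$. The first term on the right gives $\lambda\chi_A(\pi)$, where

$$\lambda=u_0\big[(1+2u_0)\log(1+1/u_0)-2\big]\sim2\ell\kappa^2 .$$

By Lemma 1 and Proposition 1, $\|\hat a_u\|\|b_u\|\le4\kappa^2H/\sqrt u$. Since $4\int_0^\infty u^{-1/2}(1+u)^{-1}\mathrm du<13$, the last term contributes at most $13\kappa^2H/|A|$. ∎

We now come to the main construction.

**Proposition 3.** *There is a universal constant $C$ such that, for $n\ge1$ and $d\ge(C\theta^2)^n\log\theta$, there are a coupling $\pi^{(0)}$ with positive density and a set $A_0$ of coordinates with*

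$$0<H_0\le(C\theta^2)^n|A_0|,\qquad\chi_{A_0}(\pi^{(n)})\le-0.4 .$$

For the proof we take $\alpha_\mu=\alpha_\nu=1$ and $2T=\theta$, and use the time $s=t/T\in[0,1]$. Then

$$I_s=(1-s)X+sY+\sqrt{\theta s(1-s)}\,G.$$

We will use only two properties of $M$: its time marginals, and the following estimate.

**Lemma 7.** *Let $\pi$ be any coupling, $A$ a set of coordinates, and $s,s'\in[0,1]$. For $V=I$ and for $V=M$, each of the inequalities*

$$|V_s|_A\le6\sqrt\theta,\qquad|V_{s'}-V_s|_A\le15\sqrt{\theta|s'-s|}$$

*fails with probability at most $e^{-|A|}$.*

*Proof.* Consider the Orlicz seminorm

$$[\![\zeta]\!]=\inf\Big\{t>0:\ \mathbb E\exp\big(|A|\,|\zeta|_A^2/(4t^2)\big)\le2^{|A|/2}\Big\}.$$

It equals $1$ for a standard Gaussian vector and does not increase under conditional expectation. By Markov's inequality, $|\zeta|_A>3[\![\zeta]\!]$ has probability at most $e^{-|A|}$. The first claim follows from $[\![I_s]\!]\le2\sqrt\theta$.

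The drift of $I$ at time $s$ is $Y-X-\sqrt{\theta s/(1-s)}\,G$, whose seminorm is at most $2+\sqrt{\theta/(1-s)}$. The drift of $M$ has the law of a conditional expectation of this vector, so it obeys the same bound. Both processes have noise $\sqrt\theta\,\mathrm dW$. An increment over a time $h$ thus has seminorm at most $2h+2\sqrt{\theta h}+\sqrt{\theta h}\le5\sqrt{\theta h}$. ∎

**Blocks.** Let $\epsilon_0=10^{-3}$. Let $K_0$ be a large universal constant, $Q=\lceil K_0\theta^2\rceil$, and $N$ an integer to be chosen. We define disjoint blocks of coordinates in generations $0,\dots,n$.

Generation $0$ consists of one block $A_0$ of size $N$. For $g\ge1$, generation $g$ contains, for each block $A$ of a generation $k<g$, one block $B$ of size

$$|B|=Q\,16^{g-k}|A|.$$

We call $B$ the *carrier* of $A$ in generation $g$. There are $2^n$ blocks. The total sizes $N_g$ of the generations satisfy $N_{g+1}\le16(Q+1)N_g$, so the blocks occupy

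$$d_n\le2\big(16(Q+1)\big)^nN\tag{13}$$

coordinates.

**Codes.** For each block $A$, give $\mathbb R^A\times\mathbb R^A$ the norm $|(x,y)|_A=\max(|x|_A,|y|_A)$. Choose an $\epsilon_0$-net $\mathsf W_A$ inside the ball of radius $2$, with $|\mathsf W_A|\le(1+4/\epsilon_0)^{2|A|}\le e^{17|A|}$. We call its elements *words*.

For each carrier $B$ of $A$, choose vectors $\sigma^w\in\{-1,1\}^B$, indexed by $w\in\mathsf W_A$, such that $\langle\sigma^w,\sigma^{w'}\rangle_B\le0.1$ for $w\ne w'$. By Hoeffding's inequality, a uniformly random choice fails with probability at most $e^{34|A|-|B|/200}$, which is less than $1$ for large $K_0$. Define

$$\Gamma^B_w(x,y)=\frac1{|B|}\sum_{i\in B}\sigma_i^wx_iy_i .$$

By Cauchy–Schwarz, moving at most $2\epsilon_0$ away from a word of $\mathsf W_B$ changes each $\Gamma^B_w$ by at most $0.01$. The same holds for $\langle x,y\rangle_{A_0}$ near a word of $\mathsf W_{A_0}$.

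**The initial coupling.** Take independent $X,X'\sim\gamma^d$ and set $Y_i=t_iX_i+\sqrt{1-t_i^2}\,X_i'$. The numbers $t_i$ are chosen one generation at a time:

- on $A_0$, take $t_i=-1/2$;
- on a carrier of $A$, take $t_i=\sigma^w_i/2$, where $w\in\mathsf W_A$ is the word nearest to $(X_A,Y_A)$, with ties broken by a fixed order;
- outside the blocks, take $t_i=\xi$.

Given the earlier generations, the coordinates of $Y$ in each generation are independent standard normal variables. Thus the law $\pi^{(0)}$ of $(X,Y)$ is a coupling of $\gamma^d$ with itself, and it has a positive density. Since $\mathrm{KL}(\mathcal N_{\pm1/2}|\mathcal N_\xi)\le1$, the chain rule gives

$$0<H_0\le d_n.\tag{14}$$

**The invariant.** Call a family of words $(w_A)$, one for each block, *consistent* if it has the following two properties.

- The word $w_{A_0}=(x,y)$ satisfies $\langle x,y\rangle_{A_0}\le-0.48$.
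- Whenever $B$ is a carrier of $A$, we have $\Gamma^B_{w_A}(w_B)\ge0.48$, and $\Gamma^B_w(w_B)\le0.07$ for all $w\ne w_A$.

Let $\mathsf G_g$ be the set of $(x,y)$ for which some consistent family satisfies

$$|(x,y)-w_A|_A\le\epsilon_0(1+2^{k-g})\quad\text{for every block $A$ of generation }k\le g.\tag{15}$$

We claim that

$$\pi^{(0)}(\mathsf G_n^c)\le C2^ne^{-cN}.\tag{16}$$

Indeed, let $w_A$ be the word nearest to $(X_A,Y_A)$. Given the earlier generations, $\Gamma^B_w(X,Y)$ has mean $\frac12\langle\sigma^w,\sigma^{w_A}\rangle_B$. This is $0.5$ if $w=w_A$ and at most $0.05$ otherwise. Apply (F5) and a union bound over blocks and words, with $K_0$ large. Outside an event of probability $C2^ne^{-cN}$, every block has $|(X,Y)|_A\le2$, and $\langle X,Y\rangle_{A_0}$ and all the $\Gamma^B_w(X,Y)$ are within $0.01$ of their conditional means. The nearest words then form a consistent family satisfying (15), which proves (16).

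The next lemma says that one iteration loses at most one generation.

**Lemma 8.** *For every coupling $\pi$ of $\gamma^d$ with itself and every $1\le g\le n$,*

$$\pi^{(1)}(\mathsf G_{g-1}^c)\le C^n\theta^4\big(\pi(\mathsf G_g^c)+e^{-N}\big).$$

*Proof.* Let $p=\pi(\mathsf G_g^c)$. On the event $(X,Y)\in\mathsf G_g$, let $(w_A)$ be the first consistent family, in a fixed order, that satisfies (15).

Fix a block $A$ of generation $k<g$, and let $B$ be its carrier in generation $g$. Put $\eta=\epsilon_02^{k-g}$, and define $\tau$ by $15\sqrt{\theta\tau}=\eta/2$. Then

$$\theta\le\tau^{-1}\le C4^n\theta,\qquad|B|\tau^2\ge cK_0|A| ,$$

where $c$ does not depend on $K_0$. For $s\in[\tau,1-\tau]$ and $w\in\mathsf W_A$ define

$$
\hat\Gamma_w(s,z)=\frac1{2s(1-s)|B|}\sum_{i\in B}\sigma_i^w\big(z_i^2-(1-s)^2-s^2-\theta s(1-s)\big).
$$

Say that $z$ *displays* $w$ at time $s$ if $\hat\Gamma_w(s,z)\ge0.4$ and $\hat\Gamma_{w'}(s,z)\le0.2$ for all $w'\ne w$.

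*Step 1: the interpolant displays the correct word.* Expand the squares in $\hat\Gamma_w(s,I_s)-\Gamma^B_w(X,Y)$. The result is a linear combination of five averages $|B|^{-1}\sum_{i\in B}\sigma_i^w\zeta_i$, where $\zeta_i$ is one of

$$X_i^2-1,\quad Y_i^2-1,\quad G_i^2-1,\quad X_iG_i,\quad Y_iG_i .$$

The five coefficients are at most $1/\tau$. Whatever the coupling, each average has independent centered terms, because $X$ and $Y$ are each standard Gaussian. By (F5), all these averages, for all words, are at most $\tau/100$ in absolute value, except with probability

$$10e^{17|A|-c|B|\tau^2}\le e^{-N},$$

provided $K_0$ is large. Hence, for each fixed $s$, with probability at least $1-p-e^{-N}$ we have $(X,Y)\in\mathsf G_g$ and $I_s$ displays $w_A$.

*Step 2: the projection keeps its word.* Take a grid in $[\tau,1-\tau]$ that contains $\tau$, $\frac12$ and $1-\tau$, has mesh $h\le c'\tau^4$, and has at most $C\tau^{-4}$ points. Since $M_s$ has the law of $I_s$, it displays some word with probability at least $1-p-e^{-N}$.

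On $\{|z|_B\le6\sqrt\theta\}$, each $\hat\Gamma_w$ is $C\sqrt\theta/\tau$-Lipschitz in $z$ for $|\cdot|_B$, and $C\theta/\tau^2$-Lipschitz in $s$. So on the events of Lemma 7 for the block $B$, every $\hat\Gamma_w(s,M_s)$ changes between consecutive grid times by at most

$$C\big(\theta\sqrt h/\tau+\theta h/\tau^2\big)<0.2,$$

if $c'$ is small. Changing the displayed word requires a change of at least $0.2$. Thus $M$ displays one and the same word at all grid times, except with probability $C\tau^{-4}(p+e^{-N})$.

*Step 3: the word locates the endpoints.* Combine Step 1, (15) and Lemma 7. With probability at least $1-p-2e^{-N}$, the point $I_\tau$ displays a word $(x,y)$ with

$$|I_\tau-x|_A\le\epsilon_0+\eta+\eta/2 .$$

This event depends on $I_\tau$ alone, so it has the same probability for $M_\tau$. By Lemma 7, outside a further event of probability $e^{-N}$, we get $|M_0-x|_A\le\epsilon_0+2\eta$. The same argument at time $1-\tau$ places $M_1$ within $\epsilon_0+2\eta$ of the second component of the word displayed at that time.

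By Step 2, both of these words equal the word displayed by $M_{1/2}$. So, except with probability $C\tau^{-4}(p+e^{-N})$, the pair $(M_0,M_1)$ is within

$$\epsilon_0+2\eta=\epsilon_0\big(1+2^{k-(g-1)}\big)$$

of that word on the block $A$.

*Step 4: consistency.* By Step 1, with probability at least $1-p-2^ne^{-N}$, the words displayed by $I_{1/2}$ in all the carriers of generation $g$ belong to one consistent family. This event depends on $I_{1/2}$ alone, so the same holds for $M_{1/2}$. Together with Step 3 for all blocks of generation less than $g$, it implies $(M_0,M_1)\in\mathsf G_{g-1}$. A union bound over the blocks finishes the proof. ∎

*Proof of Proposition 3.* By (16) and $n$ applications of Lemma 8,

$$\pi^{(n)}(\mathsf G_0^c)\le C^{n^2}\theta^{4n}e^{-cN}.$$

This is at most $10^{-3}$ for $N=\lceil C'n^2\log\theta\rceil$, with $C'$ a large universal constant. On $\mathsf G_0$ we have $\langle x,y\rangle_{A_0}\le-0.47$. Under any coupling, $\mathbb E\langle X,Y\rangle_{A_0}^2\le\mathbb E|X|_{A_0}^4\le3$. Hence

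$$\chi_{A_0}(\pi^{(n)})\le-0.47\cdot0.999+\sqrt{0.003}<-0.4 .$$

By (13), for a suitable $C$ we have both $d_n\le(C\theta^2)^nN$ and $d_n\le(C\theta^2)^n\log\theta$. The second bound shows that the blocks fit in $\mathbb R^d$. The first, with (14), gives the bound on $H_0$. ∎

### B.5 Proof of the Main Theorems

*Proof of Theorem 1.* Iterate Proposition 1. ∎

*Proof of Theorem 2.* For the coupling of Proposition 3, (12) gives

$$H_n\ge0.08\,|A_0|\ge0.08\,(C\theta^2)^{-n}H_0.$$

Enlarge $C$ and undo the normalization. ∎

*Proof of Theorem 3.* (i) By Lemma 3(ii), $\pi^{(j)}$ has effective dimension at most $\mathsf e_j$, where $\mathsf e_0=C_1d$ and $\mathsf e_{j+1}=C_1(1+\kappa^2\mathsf e_j)$ for a universal $C_1$. If $C_1\kappa^2\le\frac12$, this recursion gives

$$\kappa^2\mathsf e_{n-1}\le2C_1\kappa^2+(C_1\kappa^2)^nd .$$

Take $C=2C_1$ in the statement. The right side is then at most $2C_1\kappa^2+\frac12\ell^{-9}$, which is at most $\ell^{-9}$ for large $\theta$. Apply Proposition 2 to $\pi^{(n-1)}$.

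(ii) Take $\pi^{(0)}=\mathcal N_{\xi+t}^{\otimes d}$ and $A=\{1,\dots,d\}$. Let $t\to0$ with $\theta,n,d$ fixed. By Theorem 1, $H_j\le H_0=d\,\Psi(t)=O(t^2)$ for all $j$. Lemma 6 then gives $\chi_A(\pi^{(n)})=\lambda^nt+O(t^2)$. By (12),

$$\mathsf c_n(\theta,d)\ge\lim_{t\to0}\frac{\Psi(\lambda^nt+O(t^2))}{\Psi(t)}=\lambda^{2n}.$$

It remains to recall that $\lambda^2\sim4\ell^2\kappa^4$. ∎

*Proof of Theorem 4.* For the upper bound, apply Theorem 1 to the first $k$ iterations. For large $\theta$, the condition $d\le\theta^{2k+2}\ell^{-10}$ allows us to apply Theorem 3(i) to all later ones.

The lower bound is Theorem 3(ii) if $k=0$, and Theorem 2 if $k=n$. For $0<k<n$, use the coupling of Proposition 3 with $k$ in place of $n$. It exists for large $\theta$ because $d\ge\theta^{2k}\ell^2$. Write $N=|A_0|$ and $\chi_j=\chi_{A_0}(\pi^{(j)})$, so that

$$H_0\le(C\theta^2)^kN,\qquad\chi_k\le-0.4 .$$

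Theorems 1 and 3(i) give $H_{k+j}\le C_n\lambda^{2j}N$ for $0\le j\le n-k$. By Lemma 6, for $0\le j<n-k$,

$$\big|\lambda^{-j-1}\chi_{k+j+1}-\lambda^{-j}\chi_{k+j}\big|\le C_n\kappa^2\lambda^{j-1}\le C_n/\ell .$$

Summing over $j$ gives $|\chi_n|\ge0.3\,\lambda^{n-k}$ for large $\theta$. Finally, by (12),

$$\frac{H_n}{H_0}\ge\frac{c\,\lambda^{2(n-k)}}{(C\theta^2)^k}\ge C_n^{-1}\,\theta^{-2k}\Big(\frac{\log^2\theta}{\theta^4}\Big)^{n-k}.\qquad∎$$
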